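\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\emp}[1]{\mathcal{E}_T[#1]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Having Read the Literature:\\ Preregistration in an Everlasting Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The everlasting database of Woodworth, Feldman, Rosset and Srebro charges
$O(\log M)$ for $M$ non-adaptive statistical queries, without knowing who asks
what. That guarantee covers only users whose queries depend on no earlier
answer. We ask what it costs to read the entire public record first and then
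commit to $M$ queries, as in a preregistered study. Under a mild monotonicity
assumption, a database without accounts can promise all such users an expected
cost of $O(f(M))$ if and only if $\int_n^{e^n} dM/(Mf(M))$ is bounded in $n$.
Thus the infinite product $\log M\cdot\log\log M\cdot\log\log\log M\cdots$ is
achievable, while none of its finite truncations is. Previous guarantees for
these users were polynomial in $M$. The extra factors are due to anonymity: if
each query carries an unverified registration date, the cost is again
$O(\log M)$.
\end{abstract}

\section{Introduction}
A scientist planning a study reads what has been published, writes down a list
of hypotheses, and tests exactly those. This is usually regarded as the model
of non-adaptive behavior. Suppose, however, that the whole field validates its
findings on one shared database. The publications she read were then computed
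from the data that will test her hypotheses, and her list may already overfit.

Woodworth et al.~\cite{WFRS} showed how a shared database can stay valid
forever by selling answers and spending the revenue on samples. Their database
has no accounts, since accounts are easily multiplied and shared. It charges
$O(\log M)$ for $M$ queries that depend on no previous answer, and
$\tilde O(\sqrt M)$ for $M$ queries that depend only on one another's answers.
Our scientist qualifies for neither guarantee. We call her a
\emph{preregistered} user: she may look at everything once, and her queries are
fixed from then on.

Served separately, she would need only $O(\log M)$ fresh samples. But the
database sees her queries mixed with everyone else's. It does not know which
are hers, how many there will be, or when she stopped reading. What is the
lowest price it can promise her, regardless of its own age and of what the
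others do? We answer this question up to constant factors. Put
$\ell(M)=\max\{1,\ln M\}$ and
\[
 f_*(M)=\ell(M)\cdot\ell(\ell(M))\cdot\ell(\ell(\ell(M)))\cdots .
\]
For any fixed accuracy and confidence we prove the following.
\begin{description}[itemsep=1pt,topsep=3pt]
\item[Cost for Preregistered Users] There is a valid, self-sustaining database
without accounts in which every preregistered user with $M$ queries pays
$O(f_*(M))$ in expectation.
\item[Optimality] No such database achieves $O(\log M)$, or
$O(\log M\log\log M)$, or any other finite part of the product. More generally,
an integral test decides which cost functions are achievable
(Theorem~\ref{thm:main}).
\item[Cost with Dates] If queries state when they were chosen, the cost to a
truthful user falls to $O(\log M)$. The dates need not be checked, and false
dates affect neither validity nor anyone else's guarantee.
\end{description}
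So doing without accounts, which is free for the users considered in
\cite{WFRS}, costs an unbounded factor once users may read.

Here is the source of that factor. A user with $M$ queries who registered $d$
samples ago can be answered from the newest $d$ samples, with error about
$\sqrt{\log M/d}$. An anonymous database has one such candidate answer for each
scale of $d$. If the error intervals of the candidates leave gaps in $[0,1]$,
it can choose among them by comparing a secret holdout with thresholds placed
in the gaps, and this reveals almost nothing. If the intervals cover everything,
users of different scales can impersonate one another, and every choice leaks.
Shorter intervals require more samples. The integral test says when the
database can afford to fit all scales into the unit interval.

\paragraph{Relationship to prior work}
In \textsc{EverlastingValidation} \cite{WFRS}, a single query built from other
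people's answers can end a round and be billed for the next dataset. The second
mechanism of that paper, \textsc{EverlastingTO}, is based on
\textsc{Thresholdout} \cite{DFHPRRb}. It counts all queries of a preregistered
user as adaptive, and its bound for them is a power of $M$ above $\sqrt M$.
Sharper analyses of fully adaptive querying \cite{DK,Blanc} cannot go below
$\sqrt M$ \cite{SU}.

The closest upper bound is \textsc{EffectiveRounds} of Dwork et
al.~\cite{DFHPRRa}. It answers $m$ queries arising in $r$ rounds of adaptivity
with $O(r\log m)$ samples, without being told where the rounds begin. Guess and
Check \cite{RRSSTW} likewise spends information only when overfitting is
detected. In both, each such event costs the logarithm of the \emph{total}
number of queries, which is unbounded in an everlasting database. We need the
cost of a batch to depend only on its own size. Our lower bound shows that for
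interleaved batches of sizes $M_1,\dots,M_r$, the natural improvement of
$r\log m$ to $\sum_i\ell(M_i)$ is impossible.

We borrow several tools. Paying only for comparisons that land near a threshold
is the idea of \textsc{BetweenThresholds} \cite{BSU} and of target charging
\cite{CL}, and generalized Gaussian noise was used in \cite{GZ}. Our
generalization lemma combines a multiplicative weights potential
(cf.~\cite{HR}) with a change of measure in the style of \cite{EGI}. Thresholds
are chosen with a sleeping experts update \cite{BM}. The lower bound uses
Tardos scores \cite{Tardos} and the one-time pads of \cite{HU,SU}. Its new
ingredient is a rejection sampling argument that assembles one fingerprinting
attacker from preregistered users of many sizes.

\section{Model formulation}
We use the model of \cite{WFRS}. Fix $\tau\in(0,1/2)$ and $\beta\in(0,1)$. A
database can buy independent samples from an unknown distribution $\D$ on $\X$
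at unit cost. On receiving the query $q_i:\X\to[0,1]$ it charges a price
$p_i\ge0$, possibly buys samples, and returns an answer $a_i$. The query $q_i$
is produced by a randomized \emph{querying rule} from the history
$(q_j,a_j,p_j)_{j<i}$. We write $\E[q]$ for the mean of $q$ under $\D$ and
$\emp q$ for its mean on a dataset $T$.

A database is \textbf{valid} if, for every $\D$ and all querying rules, with
probability at least $1-\beta$ we have $|a_i-\E[q_i]|\le\tau$ for all $i$. It is
\textbf{self-sustaining} if for some initial budget $\Gamma$ it has bought at
most $\Gamma+p_1+\dots+p_i$ samples when it returns $a_i$, for every $i$.

A \textbf{preregistered user} consists of a registration time $i_0\ge0$ and
indices $i_0<i_1<\dots<i_M$ such that the rules for $q_{i_1},\dots,q_{i_M}$
depend only on the first $i_0$ entries of the history. The case $i_0=0$ is the
non-adaptive user of \cite{WFRS}. All other rules are unrestricted, and the
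database is told nothing about users. It has \textbf{tariff} $f$ if
$\E[p_{i_1}+\dots+p_{i_M}]\le f(M)$ for every $\D$, all querying rules, and
every preregistered user.

Call $f$ \textbf{regular} if $f(M)=\ell(M)\,h(\ell(M))$ for a nondecreasing
$h:[1,\infty)\to[1,\infty)$. Call it \textbf{achievable} if some valid,
self-sustaining database has tariff $Cf$ for a constant $C$.

\begin{theorem}[Achievable tariffs]\label{thm:main}
Let $\X=\mathbb N$. A regular $f$ is achievable if and only if
\begin{equation}\label{eq:test}
 \sup_{n\ge e}\ \int_n^{e^n}\frac{dM}{M f(M)}<\infty .
\end{equation}
The condition is sufficient on every sample space.
\end{theorem}

\begin{corollary}\label{cor:star}
The tariff $f_*$ is achievable. On $\X=\mathbb N$, no regular $f=o(f_*)$ is
achievable.
\end{corollary}
\begin{proof}
The function $f_*$ is regular, with $h=f_*$. Let
$F(n)=\int_1^n dM/(Mf_*(M))$. Since $f_*(e^v)=vf_*(v)$ for $v\ge1$, we have
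$F(e^n)-F(e)=F(n)$. So the integral in \eqref{eq:test} equals $F(e)=1$ for
$f_*$, and it tends to infinity if $f=o(f_*)$.
\end{proof}

Below, $\log$ is to base two and $h_k=h(2^k)$. Substituting $\ln M=2^k$, and
using that $1/h$ is monotone and at most one, shows that \eqref{eq:test} is
equivalent to
\begin{equation}\label{eq:sum}
 \sup_K\ \sum_{\log K\le k\le K}\frac1{h_k}<\infty .
\end{equation}
Constants hidden by $O(\cdot)$ and $\lesssim$ may depend on $\tau$, $\beta$ and
$f$, but not on $\D$, the rules or the user.

\section{\textsc{Compare}}\label{sec:compare}
Our database accesses its secret holdout $T\sim\D^N$ only through noisy
comparisons of $\emp q$ with a threshold $b$. A comparison whose noisy value is
near the threshold may be \emph{flagged}. It then reports an amount of
\emph{wear} $W$, which accounts for the information leaked. The parameter $L$
sets the noise level, and will be proportional to the logarithm of the number
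of queries $T$ must serve.

\begin{algorithm}[H]
\caption{\textsc{Compare}$(T,L,q,b)$, where $|T|=N$}
\begin{algorithmic}[1]
\STATE Draw $\xi$ with density $\nu(\xi)\propto e^{-\xi^4}$ and set
$\zeta=L^{1/4}(\emp q-b)+\xi$
\STATE With probability $e^{-\zeta^4}$, \textbf{flag}: output $\zeta$, with wear
$W=(1+\zeta^6)\sqrt L/N$
\STATE Otherwise output only the sign of $\zeta$, with wear $W=0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:wear}
There are absolute constants $\rho_0,C_0>0$ such that the following holds for
$1\le L\le\rho_0N$. Suppose a procedure accesses $T\sim\D^N$ only through a
bounded number of adaptive calls to \textsc{Compare}, stops when it chooses, and
outputs a query $q$. Then for all $\Delta,u\ge0$,
\[
 \Prob\Big[\text{the total wear is at most }\Delta\ \text{ and }\
 |\emp q-\E[q]|>\sqrt{(C_0\Delta+u)/N}\Big]\le 2e^{-u}.
\]
\end{lemma}

\begin{lemma}\label{lem:local}
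For each call and each $u\ge1$, with probability at least $1-2e^{-u}$ we have
$|\xi|\le u^{1/4}$ and, if the call is flagged,
$|\emp q-b|\le2(u/L)^{1/4}$ and $W\le 2u^{3/2}\sqrt L/N$.
\end{lemma}

Lemma~\ref{lem:wear} says that wear controls overfitting however many calls are
made. Lemma~\ref{lem:local} says that a user with far fewer than $e^u$ queries
is flagged only near a threshold, and that each of her flags causes little
wear. The quartic exponent matters here. With Gaussian noise a flag would cause
wear of order $uL/N$, and we will need the additional factor $\sqrt{u/L}$. Both
lemmas are proved in Appendix~\ref{app:compare}.

\section{\textsc{EverlastingRegistry} and pricing}\label{sec:registry}
Fix a regular $f$ satisfying \eqref{eq:sum}. The terms with $K/2\le k\le K$ in
that sum show that
\begin{equation}\label{eq:hk}
 h_k\gtrsim k,\qquad\text{and hence}\qquad f(M)\gtrsim\ell(M)\log(2\ell(M)).
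\end{equation}

The mechanism works in rounds. Each round has a holdout $T$ and a
\emph{stream} $x_1,\dots,x_{2N}$, of which only a prefix $x_1,\dots,x_m$ is in
use. Wear is billed to the query that caused it, and also advances the pointer
$m$. A user who is being billed therefore brings into use samples that her
queries cannot depend on. These samples steer later thresholds away from her
queries. For the current query $q$, let $\bar q(s,m)$ denote its mean on
$x_{s+1},\dots,x_m$. Let $J=\lceil3/\tau\rceil$.

\begin{algorithm}[H]
\caption{\textsc{EverlastingRegistry}$(\tau,\beta,f)$}
\begin{algorithmic}[1]
\FOR{rounds $K=K_0,K_0+1,\dots$}
\STATE Set $L=2^K$, $N=KL$, $Q=\lceil\exp(L/(2J^4))\rceil$, clock $t=0$, pointer $m=N$
\STATE Buy $T\sim\D^N$ and $(x_1,\dots,x_{2N})\sim\D^{2N}$
\WHILE{$t<N$ and fewer than $Q$ queries have been answered in this round}
\STATE Receive $q$ and charge the base price $12N/Q$
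\FOR{$j=1,\dots,J$}
\STATE Choose $b\in[(j-1)/J,\,j/J]$ by the threshold rule below
\STATE Call \textsc{Compare}$(T,L,q,b)$ and let $d=\min\{AK^2W,\ N-t\}$
\STATE Add a surcharge $12d$; set $t\gets t+d$ and $m\gets N+\lfloor t\rfloor$
\ENDFOR
\STATE \textbf{Output:} the fraction of the $J$ calls with $\zeta>0$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $d$ the \emph{advance} of a comparison. The \emph{levels} of round $K$
are the integers $k$ with $\log K\le k\le K-g_0$. Level $k$ serves users with
$\ln M$ of order $2^k$. Writing $g=K-k$, set
\[
 \varepsilon_k=c\Big(\frac1{h_{k-6}}+\frac1{\sqrt{Kg}}+\frac1{g^2}\Big),
 \qquad n_k=\lceil 2^k/\varepsilon_k^2\rceil .
\]
The constants are chosen in the following order. By \eqref{eq:sum} we can fix
$c>0$ so that $\sum_k\varepsilon_k\le1/(8J)$ in every round, whatever
$g_0\ge1$ is. Put $A=C_0/c^2$. Choose $g_0$ so that $3\cdot2^{-g/4}\le c/g^2$
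for all $g\ge g_0$. Finally take $K_0$ sufficiently large. Then every level
satisfies
\begin{equation}\label{eq:margin}
 c/K+3(2^k/L)^{1/4}\le\varepsilon_k
 \qquad\text{and}\qquad n_k\le 1+L2^{-g}g^4/c^2\le N .
\end{equation}

\paragraph{The threshold rule}
The threshold must meet two requirements. The first is
\begin{equation}\label{eq:avoid}
 |b-\bar q(m-n_k,m)|>2\varepsilon_k\qquad\text{for every level }k.
\end{equation}
This will protect a user of level $k$ once the pointer has moved $n_k$ places
past its position at her registration. But $n_k$ can be as large as
$2^kh_{k-6}^2$, up to a constant, which is more than she may be charged. The
second requirement ensures that other queries pay for most of the wait.

Group the levels with $g\ge10\log K$ into \emph{bands}. For each power
$\gamma\ge1$ of $5/4$, band $\gamma$ contains those with
$\gamma\le g<5\gamma/4$. For each nonempty band set
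\[
 \Lambda_\gamma=40J\sqrt{K/\gamma},\qquad G_\gamma=2AKL\,2^{-3\gamma/2}.
\]
A \emph{guess} in band $\gamma$ is a pair $(s,k)$ with $s\in\{N,\dots,2N\}$ and
$k$ in the band. It has a weight $w$, equal to $1$ at the start of the round. It
is \emph{active} when $64\Lambda_\gamma^22^k\le m-s<n_k$. An active guess has an
interval $I$, closed and centered at $\bar q(s,m)$, of length
$\lambda=4\sqrt{2^k/(m-s)}$. Note that $\Lambda_\gamma\lambda\le1/2$. We require,
summing over the active guesses of the band,
\begin{equation}\label{eq:balance}
 \sum w\,\mathbf 1[b\in I]\le\Lambda_\gamma\sum w\lambda
 \qquad\text{for every band }\gamma .
\end{equation}
We take $b$ to be the midpoint of the leftmost interval of points in
$[(j-1)/J,j/J]$ satisfying \eqref{eq:avoid} and \eqref{eq:balance}. After the
comparison, in every band with $d\le G_\gamma$, each guess that was active has
its weight multiplied by
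\begin{equation}\label{eq:update}
 1+\frac d{G_\gamma}\big(\mathbf 1[b\in I]-\Lambda_\gamma\lambda\big).
\end{equation}

\begin{lemma}\label{lem:share}
A threshold satisfying \eqref{eq:avoid} and \eqref{eq:balance} always exists.
For a guess $(s,k)$ in band $\gamma$ we have $KG_\gamma\lesssim2^k$. The
comparisons at which this guess is active, $b\in I$ and $d\le G_\gamma$ have
total advance $O(2^k\Lambda_\gamma/\varepsilon_k)$.
\end{lemma}
This statement is deterministic. Its proof is in Appendix~\ref{app:share}.

\begin{theorem}[Validity]\label{thm:valid}
\textsc{EverlastingRegistry} is valid.
\end{theorem}
\begin{proof}
Each query of round $K$ is chosen while $t<N$, so the wear at that moment is
less than $\Delta=N/(AK^2)$. Note that $\sqrt{C_0\Delta/N}=c/K$. Apply
Lemmas~\ref{lem:wear} and~\ref{lem:local} with $u=L/J^4$. Except with
probability $(2J+2)Qe^{-u}$, every query of the round has
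$|\emp q-\E[q]|\le c/K+\sqrt{u/N}\le1/J$, and every call has
$L^{-1/4}|\xi|\le1/J$. In that case $\zeta>0$ whenever $b<\E[q]-2/J$, and
$\zeta<0$ whenever $b>\E[q]+2/J$. The answer is therefore within $3/J\le\tau$ of
$\E[q]$. The failure probabilities sum to at most $\beta$ if $K_0$ is large.
\end{proof}

\begin{theorem}[Sustainability]\label{thm:sustain}
\textsc{EverlastingRegistry} is self-sustaining with $\Gamma=3K_02^{K_0}$.
\end{theorem}
\begin{proof}
A round ends only after collecting $12N$ in base prices or $12N$ in surcharges.
The next round needs $3(K+1)2^{K+1}\le12N$ samples.
\end{proof}

\begin{theorem}[Cost for preregistered users]\label{thm:cost}
\textsc{EverlastingRegistry} has tariff $O(f)$.
\end{theorem}
\begin{proof}
Fix a preregistered user with $M$ queries and write $\ell=\ell(M)$. We may draw
her coins in advance, so that all her queries are determined at registration.

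\emph{Base prices.} Rounds with $Q\le M^2$ have $L\lesssim\ell$, so their base
prices total $O(\ell\log(2\ell))$. This is $O(f(M))$ by \eqref{eq:hk}. In each
other round she pays at most $12NM/Q\le12N/\sqrt Q$, which sums to $O(1)$.

\emph{Small rounds.} In round $K$ let $u=2^k$ be the least power of two with
$u\ge\ell+4K$, and let $g=K-k$. If $g<g_0$, then $2^{K-g_0}<\ell+4K$, and so
$L\lesssim\ell$ because $K_0$ is large. All surcharges in such rounds again
total $O(\ell\log(2\ell))$. In every other round, $k$ is a level. Consider one
of these rounds that has not ended when she registers.

\emph{A good event.} Let $s$ be the pointer at her registration, with $s=0$ if
she registered before the round's first query. Call the round \emph{good} if each
of her queries $q$ satisfies:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $|\emp q-\E[q]|\le c/K+\sqrt{u/N}$;
\item the conclusion of Lemma~\ref{lem:local} holds for all calls on $q$ in this round;
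\item $|\bar q(s',m')-\E[q]|\le\sqrt{u/(m'-s')}$ whenever $s\le s'<m'\le2N$.
\end{enumerate}
For (i) use Lemma~\ref{lem:wear}, stopping at registration. For (iii), nothing
has depended on $x_{s+1},\dots,x_{2N}$ by that time. Conditionally on the past
they are independent samples from $\D$, and Hoeffding's inequality applies. The
round is thus bad with probability $O(MN^2e^{-u})=O(N^{-2})$, since
$N\le e^K$. Its surcharges total at most $12N$, so bad rounds contribute $O(1)$
to her expected cost altogether.

In a good round, (i), (ii) and \eqref{eq:margin} show that each of her flagged
comparisons satisfies
\begin{equation}\label{eq:flag}
 |b-\E[q]|\le c/K+3(u/L)^{1/4}\le\varepsilon_k,
 \qquad d\le 2AKu^{3/2}/\sqrt L=2AKL\,2^{-3g/2}.
\end{equation}
If $m-s\ge n_k$, then (iii) gives
$|\bar q(m-n_k,m)-\E[q]|\le\varepsilon_k$, and \eqref{eq:avoid} gives
$|b-\E[q]|>\varepsilon_k$. Hence \emph{she is flagged only while $m-s<n_k$}.
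Since $m\ge N\ge n_k$, she pays no surcharge in a good round with $s=0$.

\emph{The round of registration.} At most one round has $s>0$, and it remains to
bound her total advance in it when it is good. If $M\le L^{1/3}$, then
$u\lesssim K$, and \eqref{eq:flag} bounds the total by
$O(MK^{5/2}/\sqrt L)=O(1)$. Otherwise $\ell\ge(K\ln2)/3$, which gives
$u\le64\ell$ and $uh_{k-6}\le64f(M)$. So it suffices to prove a bound of
$O(uh_{k-6})$.

Suppose first that $g<10\log K$. Her total advance is at most $n_k+1$ plus the
advance of her last flag. This is $O(ug^4+uK)=O(uK)$, and $K\lesssim h_{k-6}$ by
\eqref{eq:hk}.

Now suppose that $k$ lies in a band $\gamma$. By \eqref{eq:flag}, all her flags
have $d\le G_\gamma$. Those with $m-s<64\Lambda_\gamma^2u$ have total advance at
most $64\Lambda_\gamma^2u+1+G_\gamma$. At each of her other flags the guess
$(s,k)$ is active. There $m-s<u/\varepsilon_k^2$, so
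\[
 |b-\bar q(s,m)|\le\varepsilon_k+\sqrt{u/(m-s)}\le2\sqrt{u/(m-s)},
\]
which says that $b\in I$. By Lemma~\ref{lem:share} her total advance is
$O(u\Lambda_\gamma^2+u\Lambda_\gamma/\varepsilon_k)$. If $g\ge K/2$, then
$\Lambda_\gamma=O(1)$ and $1/\varepsilon_k\lesssim h_{k-6}$. If $g<K/2$, then
$\Lambda_\gamma^2\lesssim K$ and
$\Lambda_\gamma/\varepsilon_k\lesssim\sqrt{K/g}\,\sqrt{Kg}=K$, while
$K\lesssim h_{k-6}$ by \eqref{eq:hk}. Both cases give $O(uh_{k-6})$.
\end{proof}

\section{Optimality}\label{sec:optimality}
We now prove the other half of Theorem~\ref{thm:main}.

\begin{theorem}[Necessity]\label{thm:lower}
If a valid, self-sustaining database on $\X=\mathbb N$ has a regular tariff $f$,
then \eqref{eq:sum} holds.
\end{theorem}

The attack identifies the database's samples one at a time. A fingerprinting
attacker needs queries whose bias $\theta$ varies on the unidentified points
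while their distribution on the identified points stays fixed. A preregistered
user cannot arrange this for points identified after she registered. She can,
however, ask so many random queries that a few have the required distribution
by chance. If she has missed $2^k$ points, and need only cover an interval of
biases of length $\varepsilon$, about $\exp(2^k\varepsilon^2)$ queries suffice.
Dividing the range of biases among many scales $k$ makes all these users cheap.

\begin{proof}
Suppose that \eqref{eq:sum} fails. Notation introduced in this proof is local
to it.

\emph{Step 1: choosing the scales.} The sums
$\sum_{4\log K\le k\le K}1/h_k$ are also unbounded. Indeed, for large $K$ the
range $[\log K,K]$ is covered by two ranges of this form, with upper ends $K$
and $\lceil4\log K\rceil$. From the range $[4\log K,K]$ remove the $k$ with
$h_k>K$, which contribute at most $1$. Among the rest, let $\K$ consist of those
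$k$ at which $(6/5)^k/h_k$ is at least as large as at all earlier ones. If $k$
is omitted and $i$ is the preceding element of $\K$, then
$1/h_k\le(5/6)^{k-i}/h_i$. So $\K$ retains at least a sixth of the remaining
sum. By the choice of $K$ we can therefore make
\[
 H=\sum_{k\in\K}1/h_k
\]
arbitrarily large. Asymptotic statements below refer to $H\to\infty$, which
forces $K\to\infty$.

Let $n=2^K$, $\delta=(1/2-\tau)/4$ and $\varepsilon_k=(1-2\delta)/(Hh_k)$.
Partition $[\delta,1-\delta]$ into consecutive intervals $I_k$ of lengths
$\varepsilon_k$, in increasing order of $k\in\K$. By construction,
\begin{equation}\label{eq:slow}
 \varepsilon_i\le(6/5)^{k-i}\varepsilon_k\qquad\text{for }i\le k\text{ in }\K .
\end{equation}

\emph{Step 2: the distribution.} The attack consists of a fixed finite number of
queries. Give each $j\in[n^2]$ a uniformly random key $\kappa_j$ with one bit
per query, and let $\D$ be uniform on the pairs $(j,\kappa_j)$. The finite set
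of all index--key pairs is embedded in $\mathbb N$, and queries vanish outside
it. The query at time $t$ is specified by a vector $z\in\{0,1\}^{n^2}$ through
\[
 q_t(j,\kappa)=\kappa(t)\oplus\kappa_j(t)\oplus z_j .
\]
Its mean is the average of $z$. As a function, $q_t$ reveals only the bits
$\kappa_j(t)\oplus z_j$. For indices $j$ that the database has not sampled,
these are uniform and independent of $z$.

\emph{Step 3: the queries.} There are $n$ stages $m=0,\dots,n-1$. Stage $m$
begins with a list $j_1,\dots,j_m$ of distinct indices and appends one more. For
$r\le m$ let $k(r)$ be the least $k\in\K$ with $m-r<2^k$. Let $\alpha_r$ be the
left endpoint of $I_{k(r)}$, or $1/2$ if there is no such $k$. These numbers
depend only on $m$ and $r$. The \emph{ideal law} of $(\theta,z)$ in stage $m$
takes $\theta$ uniform on $[\delta,1-\delta]$ and then draws independent bits,
with bias $\alpha_r$ at $j_r$ and bias $\theta$ at every unlisted index.

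Put $m_k=2^k\lfloor m/2^k\rfloor$. A \emph{scale-$k$ query} takes $\theta$
uniform on $I_k$ and then draws independent bits, with bias $\alpha_r$ at $j_r$
for $r\le m_k$ and bias $\theta$ everywhere else. Given $\theta$, let $\rho(z)$
be the likelihood ratio of the ideal law to this law. It involves only the bits
at $j_r$ for $m_k<r\le m$. Each such $r$ has $k(r)\le k$, and \eqref{eq:slow}
gives $|\theta-\alpha_r|\le6(6/5)^{k-k(r)}\varepsilon_k$. At most $2^i$
positions have $k(r)=i$. Hence
\[
 \sum_{m_k<r\le m}(\theta-\alpha_r)^2
 \le36\cdot2^k\varepsilon_k^2\sum_{i\ge0}(18/25)^i\le130\cdot2^k\varepsilon_k^2 .
\]
With $C_1=130/(\delta(1-\delta))$, it follows that
\begin{equation}\label{eq:chi}
 \E_{\rm ideal}[\rho\mid\theta]
 =\prod_{m_k<r\le m}\Big(1+\frac{(\theta-\alpha_r)^2}{\theta(1-\theta)}\Big)
 \le\chi_k:=\exp(C_12^k\varepsilon_k^2).
\end{equation}

Let $B_k=n^2\chi_k$ and $Z=\sum_{k\in\K}\varepsilon_kB_k$. Each stage has
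$\lceil4Zn^3\rceil$ queries. Independently for each, the attacker chooses a scale
$k$ with probability $\varepsilon_kB_k/Z$, submits a scale-$k$ query, and
privately \emph{marks} it with probability $\min\{1,\rho/B_k\}$.

The joint density of $(\theta,z)$ and the event of being marked is the ideal
density times $(1-2\delta)Z^{-1}\min\{1,B_k/\rho\}$. By \eqref{eq:chi} and
Markov's inequality, the last factor equals $1$ with ideal probability at least
$1-n^{-2}$. Consequently a query is marked with probability at least $1/(2Z)$,
and its law given that it is marked is within $n^{-2}$ of the ideal law in total
variation. Moreover, given $\theta$ and the mark, the unlisted bits are exactly
independent with bias $\theta$.

We \emph{use} the first $n^3$ marked queries of the stage, or all of them if
there are fewer. For a used query let $y=1$ if the answer exceeds $1/2$, and
$y=-1$ otherwise. Put
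$\omega(\theta)=\min\{\theta-\delta,\ 1-\delta-\theta,\ \delta\}$. Each unlisted
$j$ receives the score
\[
 S_j=\sum_{\text{used queries}}y\,\omega(\theta)\frac{z_j-\theta}{\theta(1-\theta)},
\]
whose terms lie in $[-1,1]$. An index of highest score becomes $j_{m+1}$.

\emph{Step 4: validity requires $n$ samples.} Modify the database by drawing
$n-1$ samples in advance and having it answer $0$ forever if it requests more.
Call their indices \emph{sampled}. We analyze a used query conditionally on
these samples, the database's coins, the attacker's coins and key bits for all
earlier queries, and the fact that the query is marked.

For an unsampled, unlisted $j$, the pad makes $z_j$ independent of $y$ given
$\theta$. So $S_j$ is a martingale, and by Azuma's inequality $S_j\le n^{7/4}$
except with probability $e^{-\sqrt n/2}$.

Let $U$ be the set of sampled, unlisted indices. Under the ideal law,
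$\varphi(\theta)=\E[y\mid\theta]$ depends on $\theta$ only through the
distribution of $(z_j)_{j\in U}$. Differentiating this product distribution
shows that
\[
 Y=y\,\omega(\theta)\sum_{j\in U}\frac{z_j-\theta}{\theta(1-\theta)}+y\,\omega'(\theta)
\]
has ideal mean $\E[(\omega\varphi)'(\theta)]$. This is zero because $\omega$
vanishes at both endpoints. Since $|Y|\le n$, its actual conditional mean is at
least $-2/n$. By Azuma's inequality, the sum of $Y$ over the used queries is at
least $-2n^2-n^{11/4}$ except with probability $e^{-\sqrt n/8}$.

By Chernoff bounds, three more statements hold except with probability
$e^{-\Omega(n)}$. There are $n^3$ used queries. Each has mean within $\delta$ of
its $\theta$, as at most a $1/n$ fraction of the indices are listed. At least
$\delta n^3$ of them have $\theta<2\delta$ or $\theta>1-2\delta$.

Suppose all these events occur and all answers are $\tau$-accurate. Since
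$3\delta+\tau<1/2$, we have $y\,\omega'(\theta)=-1$ for $\theta$ in the two end
intervals, while $\omega'=0$ between them. Therefore
\[
 \sum_{j\in U}S_j\ge\delta n^3-2n^2-n^{11/4}\ge\delta n^3/2 .
\]
So $U$ is nonempty and contains an index of score at least
$\delta n^2/2>n^{7/4}$. Thus $j_{m+1}$ is sampled. This cannot happen in all $n$
stages, because at most $n-1$ indices are sampled. By a union bound over stages
and indices, the modified database is accurate throughout with probability
$o(1)$. The original database agrees with it until it buys an $n$th sample, and
is valid. Hence it buys at least $n$ samples during the attack with probability
at least $1-\beta-o(1)$.

\emph{Step 5: the revenue is $o(n)$.} Generate each bit $z_j$ and each mark by
comparing an independent uniform variable with the required probability. Fix all
the attacker's coins: the keys, scales, biases $\theta$, and these uniform
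variables. Then $\D$ and the scale of every query are fixed. A scale-$k$ query
in stage $m$ depends on the history only through $j_1,\dots,j_{m_k}$, which are
determined before stage $m_k$ begins. So the scale-$k$ queries that share a
value of $m_k$ form a preregistered user. There are $n/2^k$ such users for each
$k\in\K$, and at most $n$ in total.

A scale-$k$ user has expected size at most $5n^4B_k=5n^6\chi_k$. With
probability at least $1-5/n$ over the coins, every user therefore has size
$M\le n^8\chi_k$. In that case
\[
 \ell(M)\le C_12^k\varepsilon_k^2+8K\le2^k,
\]
because $\varepsilon_k\le1/H$ and $2^k\ge K^4$. For such coins, the tariff and
the bound $h_k\le K$ show that the expected total revenue is at most
\begin{equation}\label{eq:revenue}
 \sum_{k\in\K}\frac n{2^k}\big(C_12^k\varepsilon_k^2+8K\big)h_k
 \le n\Big(\frac{C_1}H+\frac{16}{K^2}\Big)=o(n).
\end{equation}
By Markov's inequality and self-sustainability, the database buys $n$ samples
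with probability $o(1)$. This contradicts Step 4.
\end{proof}

Step 4 makes no use of prices. Taking $h\equiv1$ gives $H\sim K$, and
\eqref{eq:revenue} becomes a statement about sample complexity alone. There is a
random family of interleaved preregistered batches, with
$\sum_i\ell(M_i)=O(n/\log n)$ with high probability, on which every mechanism
with fewer than $n$ samples errs with probability $1-o(1)$.

\section{An Alternative Approach: \textsc{DatedRegistry}}\label{sec:dated}
The attack relies on the database not knowing when each query was chosen.
Suppose now that the querying rule attaches to each query a claimed registration
time, which can be any earlier time. A preregistered user is \emph{truthful} if
all her queries carry her time $i_0$.

\textsc{DatedRegistry} makes three changes to \textsc{EverlastingRegistry}.
First, $N=AL$ for an integer $A\ge\max\{1/\rho_0,\,64J^2C_0\}$. Second, the
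advance is $d=\min\{AW,N-t\}$. Third, the threshold rule is replaced. Let $s$ be
the pointer at the claimed time, with $s=0$ if that time precedes the round's
first query. Take $b$ to be the endpoint of $[(j-1)/J,j/J]$ farther from
$\bar q(s,m)$, or either endpoint if $m=s$.

\begin{theorem}[Cost with dates]\label{thm:dated}
\textsc{DatedRegistry} is valid and self-sustaining for arbitrary queries and
dates. Every truthful preregistered user with $M$ queries has expected cost
$O(\ell(M))$.
\end{theorem}
\begin{proof}
The wear when a query is chosen is less than $N/A$. The proofs of
Theorems~\ref{thm:valid} and~\ref{thm:sustain} do not depend on the threshold
rule, and they apply with $\sqrt{C_0/A}\le1/(8J)$ in place of $c/K$.

For the cost, follow the proof of Theorem~\ref{thm:cost} with the same
replacement and with $u=\ell+4K$. Since now $N=O(L)$, base prices total
$O(\ell)$. So do the surcharges in rounds with $u>L/(24J)^4$. Bad rounds
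contribute $O(1)$ as before.

In any other round, each of the user's flags has
$|b-\E[q]|\le1/(8J)+3(u/L)^{1/4}\le1/(4J)$ and $d\le2u^{3/2}/\sqrt L\le2u$. If
$m>s$, then $|b-\bar q(s,m)|\ge1/(2J)$. By (iii), a flag therefore requires
$m-s\le16J^2u<N$. This excludes rounds with $s=0$, and bounds her total advance
in the round of registration by $O(u)$. If $M>L^{1/3}$, this is $O(\ell)$.
Otherwise her total advance is at most $2MJu^{3/2}/\sqrt L=O(1)$.
\end{proof}

This order is optimal, since $M$ non-adaptive queries already require
$\Omega(\log M)$ samples \cite[Section~5]{WFRS}.

\section{Potential applications}
A participant in a competition with a public scoreboard is unlikely to be
non-adaptive or autonomous in the sense of \cite{WFRS}. The same is true of a
laboratory using a shared replication server. It is more plausible that they
consult the record occasionally and prepare a batch of work each time. An
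analyst who does this $r$ times, with batches of sizes $M_1,\dots,M_r$, is a
union of $r$ preregistered users. Her expected cost is therefore
$O(\sum_if_*(M_i))$, or $O(\sum_i\ell(M_i))$ with dates. This gives one precise
meaning, and a price, to the ``slightly adaptive'' use discussed in
\cite{WFRS}. The date is also a much weaker requirement than a conventional
registry: the analyst files nothing in advance and has nothing to prove.

\section{Conclusion and extensions}
Reading everything that a database has ever said, and then committing to a list
of queries, need cost only slightly more than never having read anything.
Without dates it must cost more, and Theorem~\ref{thm:main} determines by how
much.

Our tariffs bound expected cost. By Markov's inequality the upper bounds also
hold with probability $1-\beta$, at the loss of a factor $1/\beta$. The lower
bound does not cover a promise made to each user only with constant probability,
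since such a promise permits unlimited bills to a fraction of the users. It also
needs a large sample space, as do the unconditional bounds of \cite{HU,SU}.

We have not optimized the dependence on $\tau$. Nor have we shown that a single
database can combine the tariff $f_*$ with the $O(\log M)$ and
$\tilde O(\sqrt M)$ guarantees of \cite{WFRS} for non-adaptive and autonomous
users. We leave both questions open.

\appendix
\section{Proofs from Section \ref{sec:compare}}\label{app:compare}
Implied constants in this appendix are absolute. Put $\sigma=L^{-1/4}$ and
$\kappa=\sqrt L/N$, so that $\kappa\le\kappa/\sigma^2=L/N\le\rho_0$. The output
$y\in\{+,-\}\cup\mathbb R$ of a call depends on $T$ only through
$v=(\emp q-b)/\sigma$. With respect to counting measure on $\{+,-\}$ and Lebesgue
measure on $\mathbb R$, it has density
\[
 \pi(\zeta\mid v)=\nu(\zeta-v)e^{-\zeta^4},\qquad
 \pi(\pm\mid v)=\int_{\pm\zeta>0}\nu(\zeta-v)\big(1-e^{-\zeta^4}\big)\,d\zeta .
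\]
For every $y$ this is positive, smooth and log-concave in $v$. For the signs,
note that $(1-e^{-\zeta^4})\mathbf 1[\zeta>0]$ is the distribution function of a
log-concave density, hence log-concave, and that convolution preserves
log-concavity. Differentiating gives the score
\[
 s(y,v)=\partial_v\ln\pi(y\mid v)=\E[4\xi^3\mid y].
\]
Define the convex function $\Psi$ by $\Psi(s)=\kappa s^2$ for
$|s|\le1/(\kappa\sigma)$, and $\Psi(s)=2|s|/\sigma-1/(\kappa\sigma^2)$
otherwise. It satisfies
\begin{equation}\label{eq:psi}
 \min\{\kappa s^2,|s|/\sigma\}\le\Psi(s)\le\min\{\kappa s^2,2|s|/\sigma\}.
\end{equation}

\begin{lemma}\label{lem:step}
If $C_0$ is large enough and $\rho_0$ is then small enough, every $v\in\mathbb R$
satisfies
\[
 \E_{y\sim\pi(\cdot\mid v)}\exp\big(\Psi(s(y,v))-C_0W(y)\big)\le1 .
\]
\end{lemma}
\begin{proof}
By symmetry assume $v\ge0$. Let $\phi$ be the probability of a flag. Integrating
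over $\xi\in[-v/2,-v/2+1]$ gives
$\phi\gtrsim e^{-2(v/2+1)^4}\gtrsim e^{-v^4/6}$. By \eqref{eq:psi},
\[
 \Psi(4\xi^3)\le(16\kappa\xi^6)^{1/3}(8|\xi|^3/\sigma)^{2/3}
 \le11\rho_0^{1/3}\xi^4\le\xi^4/10 ,
\]
and so $e^{\Psi(4\xi^3)}-1\le16\kappa\xi^6e^{\xi^4/10}$. Let $\mathcal B$ be the
event $|\xi|\ge2v/3$. Since $\frac9{10}(\frac23)^4>\frac16$,
\begin{equation}\label{eq:tail}
 \Prob[\mathcal B]\lesssim\phi,\qquad
 \E\big[(e^{\Psi(4\xi^3)}-1)\mathbf 1_{\mathcal B}\big]\lesssim\kappa\phi .
\end{equation}
We bound the contribution of each kind of output to
$\E[e^{\Psi(s)-C_0W}-1]$.

\emph{Flags.} Here $s=4\xi^3$ and $W=\kappa(1+\zeta^6)$. Outside $\mathcal B$ we
have $|\xi|\le2\zeta$, so $\Psi(s)\le1024\kappa\zeta^6$. Thus
$e^{\Psi(s)-C_0W}\le e^{-C_0\kappa}$ there if $C_0\ge1024$. On $\mathcal B$ we
have $e^{\Psi(s)-C_0W}\le e^{-C_0\kappa}+(e^{\Psi(s)}-1)$. By \eqref{eq:tail},
flags contribute at most $-(1-e^{-C_0\kappa})\phi+O(\kappa\phi)$.

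\emph{The output $-$.} This output implies $\mathcal B$. By Jensen's inequality
for the convex function $e^\Psi$, and by \eqref{eq:tail}, it contributes
$O(\kappa\phi)$.

\emph{The output $+$.} Its probability is at least
$(1-1/e)\Prob[\xi\ge1]\gtrsim1$. Since $\E\xi^3=0$, the Cauchy--Schwarz
inequality gives
\[
 s(+,v)^2\lesssim\big(\E[\xi^3\mathbf 1_{y\ne+}]\big)^2\lesssim\Prob[y\ne+]
 \le\phi+\Prob[\mathcal B]\lesssim\phi .
\]
So this output also contributes $O(\kappa\phi)$.

None of the implied constants depends on $C_0$. If $\rho_0\le1/C_0$, then
$1-e^{-C_0\kappa}\ge C_0\kappa/2$, and the total is nonpositive for large $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wear}]
Condition on all randomness other than $T$ and the internal coins of
\textsc{Compare}. The $i$th call $(q_i,b_i)$, the decision to stop, and the final
query $q$ are then functions of the preceding outputs. Write
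$\mathbf y=(y_1,y_2,\dots)$ for the stopped transcript and $P(\mathbf y\mid T)$
for its density.

We construct a reference density that does not involve $T$. Start with the
function $\Phi_0=0$ on $\X$. Given $y_1,\dots,y_{i-1}$, let $\D_i$ have density
proportional to $\exp(2\Phi_{i-1}/N)$ with respect to $\D$. Let $\mu_i$ be the
mean of $q_i$ under $\D_i$, and set
\[
 v_i=(\mu_i-b_i)/\sigma,\qquad s_i=s(y_i,v_i),\qquad
 \Phi_i=\Phi_{i-1}+(s_i/\sigma)(q_i-\mu_i).
\]
Since $v_i$ depends only on earlier outputs,
$R(\mathbf y)=\prod_i\pi(y_i\mid v_i)$ is a probability density on stopped
transcripts. Let $\Phi$ be the last $\Phi_i$. Bounding each concave function
$\ln\pi(y_i\mid\cdot)$ by its tangent at $v_i$ gives
\[
 P(\mathbf y\mid T)\le R(\mathbf y)\exp(\emp\Phi).
\]
For fixed $\mathbf y$, independence of the samples and telescoping give
\[
 \E_T\,e^{2\emp\Phi}
 =\prod_i\Big(\E_{\D_i}\exp\frac{2s_i(q_i-\mu_i)}{\sigma N}\Big)^N
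 \le\prod_i\exp\min\Big\{\frac{\kappa s_i^2}2,\frac{2|s_i|}\sigma\Big\}
 \le\exp\Big(2\sum_i\Psi(s_i)\Big).
\]
The first inequality uses Hoeffding's lemma and $|q_i-\mu_i|\le1$. The second
uses \eqref{eq:psi}.

Still with $\mathbf y$ fixed, let $F_{\mathbf y}$ be the event that
$|\emp q-\E[q]|>\sqrt{(C_0\Delta+u)/N}$. By Hoeffding's inequality it has
probability at most $2e^{-2(C_0\Delta+u)}$ under $T\sim\D^N$. The Cauchy--Schwarz
inequality now gives
\[
 \E_T\big[P(\mathbf y\mid T)\mathbf 1_{F_{\mathbf y}}\big]
 \le\sqrt2\,e^{-u}R(\mathbf y)\exp\Big(\sum_i\Psi(s_i)-C_0\Delta\Big).
\]
Integrate over the transcripts with $\sum_iW(y_i)\le\Delta$. The probability in
the lemma is at most
\[
 \sqrt2\,e^{-u}\ \E_{\mathbf y\sim R}\exp\sum_i\big(\Psi(s_i)-C_0W(y_i)\big).
\]
By Lemma~\ref{lem:step}, the exponential is a nonnegative supermartingale under
$R$ that starts at $1$. Its expectation at the stopping time is at most $1$.
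\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Since $(a+z)^4\ge a^4+z^4$ for $a,z\ge0$, we have
$\Prob[|\xi|>u^{1/4}]\le e^{-u}$. A flag with $|\zeta|>u^{1/4}$ also has
probability at most $e^{-u}$. Outside these events a flagged call has
$|\emp q-b|=L^{-1/4}|\zeta-\xi|\le2(u/L)^{1/4}$ and $1+\zeta^6\le2u^{3/2}$.
\end{proof}

\section{Proof of Lemma \ref{lem:share}}\label{app:share}
\begin{proof}
Requirement \eqref{eq:avoid} excludes a set of length at most
$4\sum_k\varepsilon_k\le1/(2J)$. The left side of \eqref{eq:balance} has
integral $\sum w\lambda$ over $b\in\mathbb R$. By Markov's inequality, band
$\gamma$ excludes a set of length at most $1/\Lambda_\gamma$. As $\gamma\le K$,
\[
 \sum_\gamma\frac1{\Lambda_\gamma}\le\frac1{40J}\sum_{i\ge0}(4/5)^{i/2}\le\frac1{4J}.
\]
So the admissible points of each cell form a finite union of intervals of total
length at least $1/(4J)$.

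Fix a guess $(s,k)$ in band $\gamma$, and abbreviate $G=G_\gamma$ and
$\Lambda=\Lambda_\gamma$. Since $\gamma>4g/5$ and $g\ge10\log K$,
\[
 KG=2AK^2\,2^k\,2^{g-3\gamma/2}\le2AK^2\,2^k\,2^{-g/5}\le2A\,2^k .
\]

The factor \eqref{eq:update} lies in $[1/2,2]$, so weights stay positive. By
\eqref{eq:balance}, the total weight of a band never increases. Thus the weight
of our guess never exceeds $K(N+1)$. The logarithm of \eqref{eq:update} is at
least $d/(4G)$ if $b\in I$, and at least $-2\Lambda\lambda d/G$ otherwise.
Summing over the comparisons at which this guess is updated,
\[
 \sum d\,\mathbf 1[b\in I]\le4G\ln\big(K(N+1)\big)+8\Lambda\sum d\lambda .
\]
The first term on the right is $O(KG)=O(2^k)$. For the second, consider the
updates that begin with $2^i\le m-s<2^{i+1}$. They begin while the clock is in
an interval of length $2^i$, so their advances total at most $2^i+G$. This is
$O(2^i)$, because $G\lesssim2^k\le m-s$ while the guess is active. Each of these
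updates has $\lambda\le4\sqrt{2^{k-i}}$. Therefore
\[
 \sum d\lambda\lesssim\sum_{i:\,2^i<n_k}\sqrt{2^{k+i}}\lesssim\sqrt{2^kn_k}
 \lesssim2^k/\varepsilon_k ,
\]
and the total advance in question is $O(2^k\Lambda/\varepsilon_k)$.
\end{proof}

\end{document}
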